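# Lazy Training Is Transient: Stochastic Gradient Langevin Dynamics in the Underparameterized Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

With a large output scale $\alpha$ and a positive definite tangent kernel, stochastic gradient Langevin dynamics (SGLD) stays near its initialization with high probability. We study the underparameterized case, in which the tangent model cannot fit the data, and show that laziness is then temporary. On the time scale $\alpha^2$, at a fixed noise level, SGLD and SGD follow an explicit flow on the set where the network output vanishes, and this flow changes the features. For symmetrically initialized deep networks with nondegenerate gradient noise, the lazy regime lasts for a time $\alpha^{\min\{\kappa,2\}+o(1)}$, where $\kappa$ is the heavy-tail exponent of the linearized dynamics. For centered networks with injective Jacobian it lasts $\alpha^{\kappa+o(1)}$. We also prove an exponential convergence theorem that allows a singular kernel. As a consequence, SGLD with arbitrarily large $\alpha$ exactly recovers a $d\times d$ matrix of bounded rank and balanced signature from $O(d)$ samples, whereas every kernel method needs order $d^2$.

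## 1 Introduction

Multiplying a model that vanishes at initialization by a large factor $\alpha$ makes it train like its linearization (Chizat et al., 2019). Oberweis and Cayci (2025) showed that this behavior survives the multiplicative noise of SGLD, the diffusion model of SGD, when the neural tangent kernel is positive definite. They left the underparameterized regime open. That regime includes online learning from a continuous distribution with any finite network.

The expected answer comes from Theorem 2.5 of Chizat et al. (2019). If the Jacobian has locally constant rank, lazy gradient flow converges to a local minimum near the initialization, so the network remains a kernel method forever. We show that the expected answer is false for SGLD. For symmetric initialization it is false even without noise. Our contributions are as follows.

- **The limit dynamics.** The constant-rank hypothesis never holds for an uncentered, underparameterized analytic network with a trained linear output layer (Proposition 1). We replace it by a condition that holds for almost every symmetric initialization. We then identify the limit of SGLD and SGD on the time scale $\alpha^2$, at every mean-square stable noise level (Theorem 1 and Corollary 1).

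- **The lifetime of the lazy regime.** We determine the exponent of the first-exit time, and its leading constant when the limit flow is nontrivial (Theorem 2). For networks of any depth and width, minibatch noise forces this flow to move whenever the tangent model leaves a residual (Corollary 2).

- **Convergence with a singular kernel.** We give conditions under which SGLD leaves the lazy regime and then converges exponentially to zero risk (Theorem 3). We verify them, from almost every symmetric initialization, for a problem on which all kernel methods fail (Corollary 3).

The results concern the square loss and smooth models. They are asymptotic in $\alpha$, with the architecture and the data distribution fixed.

### 1.1 Related Work

**Lazy training and its limits.** The kernel regime goes back to Jacot et al. (2018) and Chizat et al. (2019). For general models, the linearization is accurate for times $t\ll\alpha$ (Boix-Adserà and Littwin, 2023). Ghorbani et al. (2019) computed the gap between linearized and fully trained quadratic networks. Delayed departures from the kernel regime were studied in examples by Kumar et al. (2024). They were proved under weight decay by Lyu et al. (2024), and for two-layer linear networks with injected label noise by Zhang et al. (2026). We use neither weight decay nor injected noise.

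**Separation of time scales.** Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) describe a slow drift along a manifold of minimizers when the noise is small; the last work builds on Katzenberger (1991). In our limit the fluctuations of the predictor remain of order one, and the manifold does not consist of minimizers. Our noiseless flow is a form of variable projection (Golub and Pereyra, 1973). Marion and Berthier (2023) and Barboni et al. (2025) obtain such flows by giving two layers different time scales. Here the flow arises with a single learning rate. We use the perturbed test functions of Papanicolaou et al. (1977).

**Multiplicative noise.** Gürbüzbalaban et al. (2021) relate multiplicative noise to heavy tails, and Mori et al. (2022) derive power-law escape rates from an approximate noise model. Gess and Heydecker (2026) prove polynomial spike probabilities for an interpolating univariate network. We use moment Lyapunov exponents (Arnold et al., 1986; Baxendale and Stroock, 1988), which Chemnitz and Engel (2024) applied to the stability of interpolating minima.

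### 1.2 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{Tr}(A^TB)$ and $\langle u\rangle=(1+|u|^2)^{1/2}$. The symbols $E_P$, $\operatorname{Var}_P$, $\operatorname{Cov}_P$ and $\|\cdot\|_q$ refer to the data distribution $P$, while $\mathbb P$ and $\mathbb E$ refer to the training noise. Positive constants $c,C$ may change from line to line and never depend on $\alpha$.

## 2 Problem Setup and Stochastic Gradient Langevin Dynamics

### 2.1 Problem Setting

Let $(x,y)\sim P$ with $y\in L^4(P)$. The law $P$ may be an empirical measure. The model is a $C^\infty$ map $h:\mathbb R^p\to L^4(P)$, the risk is $R(f)=\frac12E_P(f-y)^2$, and $h(\omega_0)=0$. Given a network $g$, there are two standard ways to obtain zero initial output:

- *Symmetric initialization:* $h(\theta^+,\theta^-)=g(\theta^+)-g(\theta^-)$ and $\omega_0=(\theta_0,\theta_0)$.
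- *Centering:* $h(\theta)=g(\theta)-g(\theta_0)$ and $\omega_0=\theta_0$.

The following proposition explains why the existing underparameterized theory does not cover the first construction.

**Proposition 1 (Constant rank forces overparameterization).** *Let $h(a,w)$ be real analytic and linear in $a$. If $h(\omega_0)=0$ and $Dh$ has constant rank near $\omega_0$, then $h(\mathbb R^p)\subset\operatorname{range}Dh(\omega_0)$.*

*Proof.* Let $\mathsf P$ be the orthogonal projection of $L^2(P)$ onto $\operatorname{range}Dh(\omega_0)$. Near $\omega_0$ the map $\mathsf Ph$ is a submersion onto this range, and constant rank gives $\ker Dh=\ker D(\mathsf Ph)$. Thus locally $(I-\mathsf P)h=F(\mathsf Ph)$, where $F$ is smooth, $F(0)=0$ and $DF(0)=0$.

The derivative of $h$ in the direction $(a,0)$ is $h$ itself. Hence $DF(f)f=F(f)$ for small $f$. So $F(tf)/t$ is constant for $t\in(0,1]$, and letting $t\to0$ gives $F=0$. By analyticity, $(I-\mathsf P)h$ vanishes everywhere. ∎

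Call $\zeta$ a *clean zero* if, near $\zeta\in h^{-1}(0)$, the set $h^{-1}(0)$ is a smooth submanifold whose tangent spaces equal $\ker Dh$. Let $\mathcal M$ be the set of clean zeros. Denote its tangent and normal spaces by $T_\zeta,N_\zeta$, and the corresponding projections by $\Pi_T,\Pi_N$.

**Assumption 1.** $\omega_0\in\mathcal M$.

This assumption is in force throughout. It holds for almost every symmetric initialization of an analytic network (Corollary 2). It also holds under centering if $Dg(\theta_0)$ is injective, and then $\omega_0$ is an isolated zero.

### 2.2 The Dynamics and Its Averaged Vector Field

Fix $\eta\ge0$ and put $\rho=\alpha h(\omega)-y$. SGLD is the equation

$$d\omega_t=-\frac1\alpha E_P[\rho\nabla h(\omega_t)]\,dt+\frac{\sqrt\eta}{\alpha}\Sigma_\alpha(\omega_t)^{1/2}dW_t,\qquad \Sigma_\alpha=\operatorname{Cov}_P(\rho\nabla h).\tag{1}$$

The covariance is that of the sample gradient, as in Li et al. (2017) and Remark 1 of Oberweis and Cayci (2025). It may be degenerate. The square root of a smooth positive semidefinite matrix field is locally Lipschitz, so (1) has a unique solution up to explosion. Events concerning a time interval are understood to include non-explosion on that interval. The lifetime of the lazy regime is

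$$\tau_r=\inf\{t:|\omega_t-\omega_0|\ge r\}.$$

For $\zeta\in\mathcal M$, the tangent feature vector $j=\nabla h(\zeta)$ lies in $N_\zeta$ almost surely, and $H=E_P[jj^T]$ is positive definite on $N_\zeta$. Define

$$\bar u=\operatorname*{argmin}_{u\in N_\zeta}R(j\cdot u),\qquad \bar\rho=j\cdot\bar u-y,\qquad \Phi(\zeta)=\tfrac12E_P\bar\rho^2 .$$

Thus $\Phi(\zeta)$ is the best risk of the tangent model at $\zeta$, and $E_P[\bar\rho j]=0$. On symmetric matrices supported on $N_\zeta$, consider the self-adjoint operators

$$\mathcal TX=E_P[(jj^T-H)X(jj^T-H)],\qquad \mathcal AX=HX+XH-\eta\,\mathcal TX.$$

The *mean-square stable set* $\mathcal M_\eta$ is the open subset of $\mathcal M$ on which $\mathcal A$ is positive definite. On this set let $\Theta=\eta\mathcal A^{-1}E_P[\bar\rho^2jj^T]$. Define a tangent vector field $B_\eta$ and a function $\mathcal E_\eta$ by

$$B_\eta\cdot e=-\partial_e\Phi-\tfrac12\langle\Theta,\partial_eH\rangle\quad(e\in T_\zeta),\qquad \mathcal E_\eta=\Phi+\tfrac12\langle\Theta,H\rangle.\tag{2}$$

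The *slow flow* $\xi^\eta$ solves $\dot\xi_s=B_\eta(\xi_s)$ with $\xi_0=\omega_0$.

**Remark 1.** If $|j|^2\le\beta$ almost surely and $\eta\beta<2$, then $\zeta\in\mathcal M_\eta$. Indeed, $\langle X,\mathcal TX\rangle\le E_P(j^TXj)^2\le\beta\operatorname{Tr}(XHX)$.

## 3 Stochastic Gradient Langevin Dynamics beyond the Lazy Time Scale

SGLD for the tangent model at $\zeta$ is a diffusion on $N_\zeta$ with generator

$$\mathcal G_\zeta\chi=-H(u-\bar u)\cdot\nabla_u\chi+\tfrac\eta2\langle\Sigma^0,\nabla_u^2\chi\rangle,\qquad \Sigma^0=\operatorname{Cov}_P\big((j\cdot u-y)j\big).$$

This diffusion may be degenerate, and its higher moments may diverge. We avoid both difficulties by averaging only quadratic polynomials.

**Lemma 1 (The tangent dynamics).** *Let $\zeta\in\mathcal M_\eta$.*

*(a) $\mathcal A^{-1}$ preserves positive semidefiniteness, and $Q_\zeta=\mathcal A^{-1}\Pi_N$ is positive definite on $N_\zeta$.*

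*(b) For a polynomial $q$ of degree at most two on $N_\zeta$, set $[q]=q(\bar u)+\frac12\langle\Theta,\nabla^2q\rangle$. There is a unique such polynomial $\chi$ with $[\chi]=0$ and $\mathcal G_\zeta\chi=q-[q]$, and it depends smoothly on $(\zeta,q)$. Moreover, $e^{t\mathcal G_\zeta}q\to[q]$ exponentially fast, locally uniformly in $\zeta$.*

*Proof.* (a) The maps $X\mapsto e^{-tH}Xe^{-tH}$ and $e^{t\eta\mathcal T}$ preserve positive semidefiniteness. By the Lie–Trotter formula so does $e^{-t\mathcal A}$, and hence so does $\mathcal A^{-1}=\int_0^\infty e^{-t\mathcal A}dt$. Since $HQ_\zeta+Q_\zeta H=\Pi_N+\eta\mathcal TQ_\zeta\succeq\Pi_N$, the matrix $Q_\zeta$ has no kernel in $N_\zeta$.

(b) With $z=u-\bar u$ we have $\mathcal G_\zeta(\ell\cdot z)=-H\ell\cdot z$ and

$$\mathcal G_\zeta(z^TXz)=-z^T(\mathcal AX)z+2\eta E_P[\bar\rho\,(j^TXj)j]\cdot z+\eta E_P[\bar\rho^2j^TXj].\tag{3}$$

So $\mathcal G_\zeta$ is block triangular on these polynomials, with diagonal blocks $0,-H,-\mathcal A$. By (3) and the definition of $\Theta$, we have $[\mathcal G_\zeta q]=0$ for every $q$. Thus $\{q:[q]=0\}$ is an invariant complement of the constants, on which all eigenvalues are negative. The claims follow. ∎

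Next we introduce slow and fast coordinates. For compact $K\subset\mathcal M$ there is $r_0\in(0,1]$ such that the nearest-point projection $\Gamma$ onto $\mathcal M$ is smooth near the tube

$$\mathcal U=\{\zeta+v:\ \zeta\in K,\ v\in N_\zeta,\ |v|\le r_0\},$$

and $\Gamma(\zeta+v)=\zeta$ there. For $\omega\in\mathcal U$ and $\alpha\ge1$ put

$$\zeta=\Gamma(\omega),\qquad u=\alpha(\omega-\zeta),\qquad \varepsilon=\langle u\rangle/\alpha\le r_0+1/\alpha .$$

Let $\mathcal L$ be the generator of (1). Let $\mathcal DF=\eta\alpha^{-2}\operatorname{Tr}(DF\,\Sigma_\alpha DF^T)$ be the rate of quadratic variation of $F(\omega_t)$.

A smooth function $\chi(\zeta,u)$ has *order $k$* if $|\partial_\zeta^i\partial_u^l\chi|\le C\langle u\rangle^{k-l}$ for $i+l\le2$, $\zeta\in K$ and $u\in N_\zeta$. Polynomials on $N_\zeta$ are extended to $\mathbb R^p$ by composition with $\Pi_N$.

**Lemma 2 (Comparison with the tangent dynamics).** *Let $b(\zeta,u)=-\Pi_TE_P[(j\cdot u-y)\nabla^2h(\zeta)u]$, and let $\chi$ have order $k$. Uniformly on $\mathcal U$,*

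$$\alpha^2\mathcal L\zeta=b+O(\varepsilon\langle u\rangle^2),\qquad \alpha^2\mathcal D\zeta=O(\varepsilon^2\langle u\rangle^2),\tag{4}$$

$$\mathcal L\chi=\mathcal G_\zeta\chi+O(\varepsilon\langle u\rangle^k),\qquad \mathcal D\chi=O(\langle u\rangle^{2k}).\tag{5}$$

*On $\mathcal M_\eta$ we have $[b]=B_\eta$.*

*Proof.* Taylor's formula in $L^4(P)$ gives

$$\rho=j\cdot u-y+O(\varepsilon\langle u\rangle),\qquad \nabla h(\omega)=j+\alpha^{-1}\nabla^2h(\zeta)u+O(\varepsilon^2).$$

Hence $\Sigma_\alpha=\Sigma^0+O(\varepsilon\langle u\rangle^2)$, where $\Sigma^0=O(\langle u\rangle^2)$ is supported on $N_\zeta$.

Since $\Gamma$ is constant on normal fibers, $D\Gamma(\omega)j=0$ and $D^2\Gamma(\zeta)$ vanishes on $N_\zeta\times N_\zeta$. Also $D\Gamma(\omega)=\Pi_T+O(\varepsilon)$. Therefore

$$D\Gamma(\omega)\nabla h(\omega)=\alpha^{-1}\Pi_T\nabla^2h(\zeta)u+O(\varepsilon^2),\qquad \langle\Sigma_\alpha,D^2\Gamma(\omega)\rangle=O(\varepsilon\langle u\rangle^2).$$

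These two estimates give (4). For (5), insert into $\mathcal L$ and $\mathcal D$ the chain-rule expansions

$$\alpha^{-1}\nabla_\omega\chi=\Pi_N\nabla_u\chi+O(\varepsilon\langle u\rangle^{k-1}),\qquad \alpha^{-2}\nabla^2_\omega\chi=\Pi_N\nabla_u^2\chi\,\Pi_N+O(\varepsilon\langle u\rangle^{k-2}).$$

Finally, for $e\in T_\zeta$ we have $b\cdot e=-\partial_eR(j\cdot u)$, with $u\in\mathbb R^p$ held fixed. The vector $\bar u$ minimizes $R(j\cdot u)$ over all of $\mathbb R^p$, so the value of $b\cdot e$ at $\bar u$ is $-\partial_e\Phi$. Its Hessian in $u$ is $-\partial_eH$. Thus $[b]=B_\eta$. ∎

### 3.1 The Limit on the Time Scale $\alpha^2$

**Theorem 1 (Slow dynamics of SGLD).** *Suppose that $\xi^\eta$ exists in $\mathcal M_\eta$ on $[0,S]$. Then, as $\alpha\to\infty$,*

$$\sup_{s\le S}|\omega_{\alpha^2s}-\xi_s^\eta|\to0\quad\text{in probability}.\tag{6}$$

*Moreover, there are events $\Omega_\alpha$ with $\mathbb P(\Omega_\alpha)\to1$ such that*

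$$\mathbb E\big[R(\alpha h(\omega_{t_\alpha}));\Omega_\alpha\big]\to\mathcal E_\eta(\xi_s^\eta)\tag{7}$$

*whenever $t_\alpha\le\alpha^2S$, $t_\alpha\to\infty$ and $t_\alpha/\alpha^2\to s$.*

*Proof.* We bound a moment of $u$ of order slightly above two, and then remove the fast variable with a quadratic corrector. Let $K\subset\mathcal M_\eta$ be a compact neighborhood of the path of $\xi^\eta$. Let $\sigma$ be the exit time from the interior of $\mathcal U$.

*Step 1: moments.* Put $U=1+u^T(Q_\zeta+\Pi_T)u$, which is comparable to $\langle u\rangle^2$. By (3), $\mathcal G_\zeta U\le C-|u|^2/2$. For $k\in(2,3]$, the function $V=U^{k/2}$ has order $k$ and satisfies

$$\mathcal G_\zeta V\le\tfrac k2U^{k/2-1}\big(\mathcal G_\zeta U+C(k-2)U\big).$$

Fix $k$ so close to $2$ that $\mathcal G_\zeta V\le C-2cV$. By (5), $\mathcal LV\le C-cV$ on $\mathcal U$ once $r_0$ is small and $\alpha$ is large. Itô's formula for $e^{ct}V$, and optional stopping for $V$, give

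$$\sup_t\mathbb E[\langle u_t\rangle^k;t<\sigma]\le C,\qquad \mathbb P\Big(\sup_{t\le\sigma\wedge\alpha^2S}\varepsilon_t\ge\delta\Big)\le C\delta^{-k}\alpha^{2-k}\quad(\delta>0).\tag{8}$$

Since $\varepsilon\le2$, we have $\varepsilon\langle u\rangle^2\le2\alpha^{2-k}\langle u\rangle^k$. Hence

$$\sup_t\mathbb E[\varepsilon_t\langle u_t\rangle^2;t<\sigma]\le C\alpha^{2-k}\to0.\tag{9}$$

*Step 2: averaging.* By Lemmas 1 and 2 there is a vector-valued $\chi$ of order two with $\mathcal G_\zeta\chi=b-B_\eta$. For $Y=\zeta-\alpha^{-2}\chi$, equations (4) and (5) give

$$\alpha^2\mathcal LY=B_\eta(\zeta)+O(\varepsilon\langle u\rangle^2),\qquad \alpha^2\mathcal DY=O(\varepsilon\langle u\rangle^2),\qquad |Y-\zeta|\le C\varepsilon^2.$$

By (8), (9) and Doob's inequality,

$$\zeta_{\alpha^2s}=\omega_0+\int_0^sB_\eta(\zeta_{\alpha^2s'})\,ds'+o_{\mathbb P}(1),$$

uniformly for $s\le S\wedge\alpha^{-2}\sigma$. The field $B_\eta$ is Lipschitz on $K$. Grönwall's inequality shows that $\zeta_{\alpha^2s}-\xi^\eta_s\to0$ in probability, uniformly on this interval. By (8), the same holds for $\omega_{\alpha^2s}-\zeta_{\alpha^2s}$. Thus $\Omega_\alpha=\{\sigma>\alpha^2S\}$ has probability tending to one, and (6) follows.

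*Step 3: the risk.* Let $q(\zeta,u)=R(j\cdot u)$. Then $[q]=\mathcal E_\eta$ and $R(\alpha h(\omega))=q+O(\varepsilon\langle u\rangle^2)$.

Fix $t_0>0$ and put $t'=t_\alpha-t_0$. On $\{\sigma>t'\}$, apply Itô's formula to $(e^{(t_\alpha-t)\mathcal G_\zeta}q)(\zeta_t,u_t)$ between $t'$ and $\sigma\wedge t_\alpha$. By (5) the drift is $O(\varepsilon\langle u\rangle^2)$, which is negligible by (9). Step 1 also gives

$$\mathbb E[\langle u_{\sigma\wedge t_\alpha}\rangle^k;\sigma>t']\le C(1+t_0).$$

Since $k>2$, Hölder's inequality shows that $\Omega_\alpha^c$ contributes $o(1)$ to the terminal value. Consequently,

$$\mathbb E[R(\alpha h(\omega_{t_\alpha}));\Omega_\alpha]=\mathbb E[(e^{t_0\mathcal G_\zeta}q)(\zeta_{t'},u_{t'});\sigma>t']+o(1).$$

Lemma 1 gives $|e^{t_0\mathcal G_\zeta}q-\mathcal E_\eta(\zeta)|\le Ce^{-ct_0}\langle u\rangle^2$. Use (6) and (8), let $\alpha\to\infty$, and then let $t_0\to\infty$. ∎

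The case $s=0$ of (7) is a plateau at the stationary risk of the linearized model, which covers all times $1\ll t\ll\alpha^2$. The motion that follows also occurs for the discrete algorithm.

**Corollary 1 (Slow dynamics of SGD).** *Let $\eta>0$, let $y$ be bounded, and let $h$ be smooth into $L^\infty(P)$. Consider $\omega_{t+\eta}=\omega_t-(\eta/\alpha)\rho\nabla h(\omega_t)$, with an independent sample at each step and piecewise constant interpolation. Then (6) holds with $\mathcal TX$ replaced by $E_P[jj^TXjj^T]$ in the definitions of $\mathcal M_\eta$ and $B_\eta$.*

The proof is in Appendix D.

### 3.2 The Lifetime of the Lazy Regime

SGLD can also leave the lazy regime through a large excursion of $u$. To determine which mechanism acts first, we need a nondegeneracy condition. In this subsection $j,H,\mathcal T,\mathcal A$ and $N$ are evaluated at $\omega_0$.

**Assumption 2.** We have $\eta>0$ and $N\ne\{0\}$. For all nonzero $e\in N$ and all nonzero $(u,t)\in N\times\mathbb R$,
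$$\operatorname{Var}_P\big((j\cdot u-ty)(j\cdot e)\big)>0.$$

Under this assumption $\mathcal G_{\omega_0}$ is elliptic on $N$. Its homogeneous part

$$\mathcal G^\infty=-Hu\cdot\nabla+\tfrac\eta2\langle\mathcal T(uu^T),\nabla^2\rangle$$

satisfies $\mathcal T(uu^T)\succeq c|u|^2\Pi_N$. On functions homogeneous of degree $k>0$, it acts as an elliptic operator on the unit sphere of $N$. By the Krein–Rutman theorem, this operator has a real principal eigenvalue $\Lambda(k)$ with a positive smooth eigenfunction. We obtain a $k$-homogeneous $\psi_k>0$ on $N\setminus\{0\}$ with

$$\mathcal G^\infty\psi_k=\Lambda(k)\psi_k .$$

If $\dim N=1$, take $\psi_k=|u|^k$. The function $\Lambda$ is the moment Lyapunov exponent. We call
$$\kappa=\inf\{k>0:\Lambda(k)>0\}$$
the *heavy-tail exponent*. It depends only on $\eta$ and the law of the tangent features.

**Lemma 3 (The exponent $\kappa$).** *Under Assumption 2, $\kappa$ is finite, $\Lambda<0$ on $(0,\kappa)$, and $\Lambda>0$ on $(\kappa,\infty)$. We have $\kappa>2$ if and only if $\omega_0\in\mathcal M_\eta$. For small $\eta$, $c/\eta\le\kappa\le C/\eta$.*

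*Proof.* Let $f$ be smooth on $N\setminus\{0\}$ and $k$-homogeneous. Evaluating at a maximum or a minimum of $f/\psi_k$ gives two comparison rules:

- If $f$ is positive somewhere and $\mathcal G^\infty f\ge\lambda f$, then $\Lambda(k)\ge\lambda$.
- If $f>0$ and $\mathcal G^\infty f\le\lambda f$, then $\Lambda(k)\le\lambda$.

Homogeneity implies $|\nabla\psi_k|\ge k\psi_k/|u|$. The first rule, applied to $\psi_k^t$ with $t>1$, therefore gives
$$\Lambda(tk)\ge t\Lambda(k)+c\eta\,t(t-1)k^2.$$
So $\Lambda(k)/k$ increases strictly to infinity. This proves the first sentence.

If $\mathcal A$ is positive definite, then $\mathcal G^\infty(u^TQ_{\omega_0}u)=-|u|^2$. The second rule, applied to $(u^TQ_{\omega_0}u)^{k/2}$, gives $\Lambda(k)<0$ for some $k>2$. Otherwise $\mathcal AX=-\lambda X$ for some $\lambda\ge0$ and $X\neq0$. The first rule, applied to one of $\pm u^TXu$, gives $\Lambda(2)\ge0$, so $\kappa\le2$.

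For the last claim, apply both rules to $|u|^k$. With $e=u/|u|$,

$$\frac{\mathcal G^\infty|u|^k}{k|u|^k}=-e^THe+\frac\eta2\Big(\operatorname{Tr}\mathcal T(ee^T)+(k-2)\,e^T\mathcal T(ee^T)e\Big).$$

For small $\eta$ this is uniformly negative at $k=c/\eta$ and uniformly positive at $k=C/\eta$. ∎

**Theorem 2 (Lifetime of the lazy regime).**

*(a) Suppose $\omega_0\in\mathcal M_\eta$ and $B_\eta(\omega_0)\ne0$. For every small $r$, the ratio $\tau_r/\alpha^2$ converges in probability to a constant $s_r=r/|B_\eta(\omega_0)|+O(r^2)$.*

*(b) Suppose Assumption 2 holds and $\kappa>0$. Put*

$$\gamma=\begin{cases}\kappa&\text{if $\omega_0$ is an isolated zero of }h,\\ \min\{\kappa,2\}&\text{otherwise.}\end{cases}$$

*If $\omega_0$ is not isolated and $\kappa>2$, assume also $B_\eta(\omega_0)\ne0$. Then for every $\delta>0$ and all sufficiently small $r$,*

$$\lim_{\alpha\to\infty}\mathbb P\big(\alpha^{\gamma-\delta}\le\tau_r\le\alpha^{\gamma+\delta}\big)=1 .$$

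*Proof.* (a) The function $s\mapsto|\xi^\eta_s-\omega_0|=s|B_\eta(\omega_0)|+O(s^2)$ is strictly increasing near zero. Apply (6).

(b) Before $\tau_r$ we have $|\omega-\zeta|\le r$ and $|\zeta-\omega_0|\le2r$. Let $\Pi_0$ be the projection onto $N=N_{\omega_0}$. For small $r$, $|\Pi_0u|$ is comparable to $|u|$. If $\psi$ is a function of order $k$ on $N$, then (5) and the smooth dependence of $\mathcal G_\zeta$ on $\zeta$ give

$$\big|\mathcal L\big(\psi(\Pi_0u)\big)-(\mathcal G_{\omega_0}\psi)(\Pi_0u)\big|\le C_\psi(r+\alpha^{-1})\langle u\rangle^k.\tag{10}$$

We also have $\mathcal G_{\omega_0}\psi_k=\Lambda(k)\psi_k+O(|u|^{k-1})$ at infinity.

*Lower bound.* Fix $k$ with $\max\{\gamma-\delta,0\}<k<\gamma$. Let $\psi$ be smooth, positive, and equal to $\psi_k$ outside the unit ball. Since $\Lambda(k)<0$, (10) gives $\mathcal L\psi\le C-c\langle u\rangle^k$ for small $r$ and large $\alpha$. Hence

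$$\mathbb E\langle u_{t\wedge\tau_r}\rangle^k+\mathbb E\int_0^{t\wedge\tau_r}\langle u_s\rangle^kds\le C(1+t).\tag{11}$$

At time $\tau_r$, either $|u|\ge\alpha r/2$ or $|\zeta-\omega_0|\ge r/2$. By (11), an exit of the first kind occurs by time $t$ with probability at most $C_r(1+t)\alpha^{-k}$.

An exit of the second kind is impossible if $\omega_0$ is isolated. Otherwise $k<2$, and (4) gives
$$|\mathcal L\zeta|+\mathcal D\zeta\le C\varepsilon^2\le C\alpha^{-k}\langle u\rangle^k.$$
Together with (11), the inequalities of Markov and Doob give the same probability bound. Take $t=\alpha^{\gamma-\delta}$.

*Upper bound.* If $\omega_0$ is not isolated and $\kappa>2$, use Lemma 3 and part (a). In the remaining cases $\gamma=\kappa$. Fix $k\in(\kappa,\kappa+\delta)$. We construct $\psi$ of order $k$ with $\mathcal G_{\omega_0}\psi\ge c\langle u\rangle^k$ on all of $N$.

Choose $\ell$ such that $\mathcal G_{\omega_0}\psi_k\ge\frac12\Lambda(k)\psi_k$ on $\{\psi_k\ge\ell\}$. Let $\vartheta$ be smooth and convex, equal to zero on $[0,\ell]$, and of slope one on $[2\ell,\infty)$. By convexity,
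$$\mathcal G_{\omega_0}\vartheta(\psi_k)\ge\vartheta'(\psi_k)\,\mathcal G_{\omega_0}\psi_k.$$
This is nonnegative everywhere and at least $c\langle u\rangle^k$ on $\{\psi_k\ge2\ell\}$.

Let $\psi_0$ be smooth, compactly supported, and equal to $\exp(\lambda\,e\cdot u)$ near the compact set $\{\psi_k\le2\ell\}\cup\{0\}$, where $e\in N$ is a unit vector. By ellipticity, $\mathcal G_{\omega_0}\psi_0>0$ on this set for large $\lambda$. Then $\psi=\psi_0+A\vartheta(\psi_k)$ has the required property for large $A$.

By (10), $\mathcal L\psi\ge c/2$ before $\tau_r$ when $r$ is small and $\alpha$ is large. In the same region $|\psi|\le C\alpha^k$. Dynkin's formula gives $\mathbb E\tau_r\le C\alpha^k$, and Markov's inequality finishes the proof. ∎

In particular, (6) cannot extend to $0<\kappa<2$, because SGLD then moves a distance of order one in time $o(\alpha^2)$. For neural networks, the condition $B_\eta\neq0$ follows from the scaling of the output layer.

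**Corollary 2 (Deep neural networks).** *Let $g$ be a feedforward network of any width, with at least one hidden layer, real-analytic activations, bounded inputs and a trained linear output layer. Use symmetric initialization, and write $\omega=(a,w)$ for the output and hidden weights. The following hold for almost every $\theta_0$.*

*(a) $\omega_0$ is a clean zero and is not isolated.*

*(b) Along the slow flow,*
$$\frac{d}{ds}|a|^2\le-\eta\,E_P\big[\bar\rho^2|\nabla_wh|^2\big].\tag{12}$$
*Suppose $\eta>0$, $\omega_0\in\mathcal M_\eta$, and $\nabla_wh(\omega_0)\neq0$ almost surely. Then Theorem 2(a) applies for every $y$ that the tangent model does not fit exactly.*

*(c) Suppose the span of all functions $g(\theta)$ has dimension larger than $\max_\theta\operatorname{rank}Dg(\theta)$. Then $B_0(\omega_0)\ne0$ for all $y$ outside the zero set of a nonzero quadratic form. For such $y$, gradient flow also leaves the lazy regime at a time of order $\alpha^2$. For small $s>0$ and then small $\eta$, the limiting risk in (7) is strictly below $\Phi(\omega_0)$.*

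*(d) Suppose $g$ is a $\tanh$ network without biases, $x$ has a density, and $\operatorname{Var}(y\mid x)>0$ almost surely. Then Assumption 2 holds for every $\eta>0$. Whenever $\kappa>0$, Theorem 2(b) applies with $\gamma=\min\{\kappa,2\}$.*

The proof is in Appendix B. Symmetric initialization and centering give the same tangent kernel up to a factor of two. Yet at small noise their lifetimes are $\alpha^2$ and $\alpha^{\kappa+o(1)}$, with $\kappa$ of order $1/\eta$.

### 3.3 Exponential Convergence with a Singular Kernel

Theorem 1 covers bounded intervals of slow time. We now control SGLD for all time when the noiseless slow flow finds features that fit the data.

**Assumption 3.** The flow $\xi^0$ converges to a point $\zeta_*\in\mathcal M$ with $\Phi(\zeta_*)=0$. There is $\mu>0$ such that, for all large $\alpha$,

$$|\nabla_\omega R(\alpha h(\omega))|\ge\mu\|\rho\|_4\qquad\text{whenever }|\omega-\zeta_*|\le\mu\text{ and }\|\rho\|_4\le\mu .\tag{13}$$

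A positive definite kernel on a finite data set would give (13) with an additional factor $\alpha$ on the right. Assumption 3 allows the kernel to be singular everywhere.

**Theorem 3 (Convergence beyond the lazy regime).** *Under Assumption 3 there are $\eta_0,c_0>0$ such that, for every $\eta\in[0,\eta_0]$,*

$$\lim_{\alpha\to\infty}\mathbb P\Big(\limsup_{t\to\infty}\frac1t\log R(\alpha h(\omega_t))\le-\frac{c_0}{\alpha^2}\Big)=1 .$$

*Proof.* We refine Lemma 2 so that all errors vanish with the residual, and then construct a supermartingale. Let $K$ be a small compact neighborhood of $\zeta_*$ in $\mathcal M$. Constants below are uniform in small $\eta$.

*Step 1: the reduced risk at finite $\alpha$.* The map
$$\alpha h(\zeta+u/\alpha)=\int_0^1Dh(\zeta+tu/\alpha)u\,dt$$
is smooth in $(\zeta,u,1/\alpha)$, including at $1/\alpha=0$. By the implicit function theorem, its risk has a critical point $u=\bar u_\alpha(\zeta)$ on $N_\zeta$, with $\bar u_\alpha\to\bar u$ in $C^2(K)$. Put

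$$\bar\omega=\zeta+\bar u_\alpha/\alpha,\qquad\bar\rho_\alpha=\alpha h(\bar\omega)-y,\qquad\Phi_\alpha=\tfrac12E_P\bar\rho_\alpha^2,\qquad G=\alpha E_P[\bar\rho_\alpha\nabla h(\bar\omega)].$$

The vector $G$ is the gradient of the risk at $\bar\omega$. It lies in $T_\zeta$, and $\operatorname{grad}\Phi_\alpha=G+O(|G|/\alpha)$. Since $\Pi_T\nabla h(\bar\omega)=O(1/\alpha)$, we have $|G|\le C\|\bar\rho_\alpha\|_2$. Combined with (13), this gives

$$\|\bar\rho_\alpha\|_4\asymp|G|\asymp\Phi_\alpha^{1/2}\qquad\text{on }K.\tag{14}$$

*Step 2: drift estimates.* Let $z=u-\bar u_\alpha(\zeta)$ and $\nu^2=\Phi_\alpha(\zeta)+|z|^2$. Then $1+\nu\asymp\langle u\rangle\asymp1+|z|$. In $L^4$ we have $\rho=\bar\rho_\alpha+j\cdot z+O(\varepsilon|z|)$, so $\|\rho\|_4\le C\nu$. Since $\nabla h(\omega)-\nabla h(\bar\omega)=O(|z|/\alpha)$, it follows that

$$\alpha\mathcal L\omega=-E_P[\rho\nabla h(\omega)]=-Hz+O(\varepsilon\nu).$$

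Set $\Xi=\alpha D\Gamma\nabla h$. In $L^4$ we have $\Xi(\omega)=O(\langle u\rangle)$ and $\Xi(\omega)-\Xi(\bar\omega)=O(|z|)$. Also
$$E_P[\bar\rho_\alpha\Xi(\bar\omega)]=D\Gamma(\bar\omega)G=G+O(|G|/\alpha).$$
The first-order part of $\alpha^2\mathcal L\zeta$ is $-E_P[\rho\,\Xi(\omega)]$. The second-order part is $O(\varepsilon\nu^2)$, because $\rho\nabla h=\rho j+O(\varepsilon\nu)$ in $L^2$ and $D^2\Gamma(\zeta)$ vanishes on normal vectors. Thus

$$\alpha^2\mathcal L\zeta=-G+O\big(|G|/\alpha+|z|+|z|^2+\varepsilon\nu^2\big),\qquad\alpha^2\mathcal D\zeta=O(\varepsilon^2\nu^2).\tag{15}$$

In particular $\alpha\mathcal L\zeta=O(\varepsilon\nu)$. Since $z=\alpha\omega-\alpha\zeta-\bar u_\alpha(\zeta)$, we obtain $\mathcal Lz=-Hz+O(\varepsilon\nu)$ and $\mathcal Dz\le C\eta\nu^2$. Using (14), (15), the boundedness of $G$ and Young's inequality, we get

$$\alpha^2\mathcal L\Phi_\alpha\le-c\Phi_\alpha+C|z|^2+C\varepsilon\nu^2,\qquad\mathcal L|z|^2\le-c|z|^2+C(\eta+\varepsilon)\nu^2.$$

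Let $V=\Phi_\alpha+A\alpha^{-2}|z|^2$. Choose $A$ large, and then $\eta_0$ and $r_0$ small. For large $\alpha$ we have $V\le\nu^2$ and $\alpha^2\mathcal LV\le-2c_0\nu^2$ on $\mathcal U$.

*Step 3: trapping.* Fix an open neighborhood $K'$ of $\zeta_*$ whose closure lies in the interior of $K$. Start SGLD in $\mathcal U$ with $\zeta\in K'$ and $V=V_0\le1$. Let $\sigma$ be the exit time from the interior of $\mathcal U$, and put $\lambda=c_0/\alpha^2$. By Step 2,

$$e^{\lambda(t\wedge\sigma)}V_{t\wedge\sigma}+\lambda\int_0^{t\wedge\sigma}e^{\lambda s}\nu_s^2\,ds$$

is a nonnegative supermartingale. The Cauchy–Schwarz inequality gives
$$\alpha^{-2}\,\mathbb E\int_0^\sigma(\nu+\nu^2)\,ds\le C\sqrt{V_0}.$$
By (15), $\mathbb E\sup_{t\le\sigma}|\zeta_t-\zeta_0|\le C\sqrt{V_0}$. An exit through $|\omega-\zeta|=r_0$ requires $V\ge c$, which has probability at most $CV_0$. Therefore

$$\mathbb P(\sigma<\infty)\le C\sqrt{V_0}.\tag{16}$$

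On $\{\sigma=\infty\}$, the process $e^{\lambda t}V_t$ is almost surely bounded. Since $R\le C\nu^2\le C\alpha^2V$, the risk decays at the claimed rate on this event.

*Step 4: reaching the trap.* Letting $\alpha\to\infty$ in (14) gives $\|\bar\rho\|_4\asymp|\operatorname{grad}\Phi|\asymp\sqrt\Phi$ on $K$. By (2), $|B_\eta+\operatorname{grad}\Phi|\le C\eta\Phi$. For small $\eta$, the slow flow in $K$ therefore satisfies $\dot\Phi\le-c\Phi$ and $|\dot\xi|\le C\sqrt\Phi$. A trajectory that comes close enough to $\zeta_*$ stays in $K'$ and has $\Phi\to0$.

The flow $\xi^0$ comes this close in finite time. By continuous dependence, so does $\xi^\eta$ for $\eta\le\eta_0$, after decreasing $\eta_0$. By compactness it also stays in $\mathcal M_\eta$.

For large $S$, Theorem 1 shows that $V_{\alpha^2S}\to\Phi(\xi_S^\eta)$ in probability. By the Markov property and (16), the failure probability has upper limit at most $C\,\Phi(\xi_S^\eta)^{1/2}$. Let $S\to\infty$. ∎

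We verify Assumption 3 for quadratic models. The input is now a symmetric $d\times d$ matrix $X$ with entries in $L^4$, and $g(\theta)=\langle X,\theta\theta^T\rangle$ with $\theta\in\mathbb R^{d\times m}$ and $m\le d$. Under symmetric initialization,
$$\alpha h(\omega)=\langle X,M(\omega)\rangle,\qquad M(\omega)=\alpha\big(\theta^+(\theta^{+})^T-\theta^-(\theta^{-})^T\big).$$
Suppose that, for all symmetric $\Delta$ of rank at most $4m$,

$$(1-\delta)|\Delta|^2\le E_P\langle X,\Delta\rangle^2\le(1+\delta)|\Delta|^2.\tag{17}$$

A two-layer network with centered quadratic units and standard Gaussian inputs corresponds to $X=(xx^T-I)/\sqrt2$ and has $\delta=0$. The empirical measure of $n\ge Cmd$ symmetrized standard Gaussian matrices has $\delta\le1/4$ with probability at least $1-2e^{-cn}$, for universal $c,C$ (Candès and Plan, 2011).

**Corollary 3 (Global convergence at arbitrarily large output scale).** *The following hold for almost every $\theta_0$.*

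*(a) Let $\delta=0$ and let $y$ be arbitrary. For each $\epsilon>0$ there are $S,\eta_0>0$ such that, for $\eta\le\eta_0$,*
$$\lim_{\alpha\to\infty}\mathbb E[R(\alpha h(\omega_{\alpha^2S}));\Omega_\alpha]\le\inf_\omega R(h(\omega))+\epsilon .$$

*(b) Let $\delta<1/3$ and $y=\langle X,M_*\rangle$, where $M_*$ has exactly $m$ positive and $m$ negative eigenvalues. Then Assumption 3 holds. For every sufficiently small fixed $\eta$, with probability tending to one as $\alpha\to\infty$, the matrix $M(\omega_t)$ converges exponentially to $M_*$ as $t\to\infty$.*

The proof is in Appendix C. The targets in (b) are the teachers of the same architecture whose $2m$ weight vectors are linearly independent.

**Remark 2 (Separation from all kernel methods).** We use a standard dimension argument (see Kamath et al., 2020). Conjugate $M_*$ by an independent uniformly random orthogonal matrix, and let $D=d(d+1)/2-1$. The traceless part of $M_*$ then has isotropic second moment on a $D$-dimensional space. Its trace part has squared norm at most $(2m/d)|M_*|^2$.

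For Gaussian test inputs, $M\mapsto\langle X,M\rangle$ is an isometry into $L^2$. A kernel predictor lies in the span of $n$ functions chosen independently of $M_*$. Its expected squared test error is therefore at least
$$\big(1-n/D-2m/d\big)|M_*|^2.$$
For fixed $m$ and $n=Cmd$, this is asymptotically the error of the zero predictor. With the same samples, SGLD recovers $M_*$ exactly.

## 4 Conclusion

For underparameterized networks with symmetric initialization, a large output scale delays feature learning but does not prevent it. We identified the dynamics that follows the kernel plateau and the exponent of the plateau's length. We also found a setting in which the later dynamics converges globally and outperforms every kernel method.

Several questions remain. We have not described the motion after the first exit when $\kappa\le2$, or the continuation of the slow flow through zeros that are not clean. For general deep networks we prove escape and, for generic labels at small noise, a strict improvement over the tangent model. Global convergence is verified only for quadratic models. Bounds uniform in the width would also be of interest.

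## Appendix A. Comparison to Prior Work

The two closest works show that the parameters remain near the initialization. Our results cover cases excluded by their hypotheses. The last three rows below use the nondegeneracy conditions of Theorem 2.

| Setting | Dynamics | Lifetime | Source |
|---|---|---|---|
| Positive definite kernel, or constant rank | Gradient flow | Infinite | Chizat et al. (2019) |
| Positive definite kernel, small noise | SGLD | Infinite with high probability | Oberweis and Cayci (2025) |
| Underparameterized, centered, injective Jacobian | SGLD | $\alpha^{\kappa+o(1)}$ | Theorem 2(b) |
| Underparameterized, symmetric, stable noise | Gradient flow, SGLD, SGD | $(s_r+o(1))\alpha^2$ | Theorem 2(a), Corollary 1 |
| Underparameterized, symmetric, $0<\kappa\le2$ | SGLD | $\alpha^{\kappa+o(1)}$ | Theorem 2(b) |

Throughout the paper, $o(1)$ in an exponent refers to the limit $\alpha\to\infty$ followed by $r\to0$.

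## Appendix B. Applicability Proofs for Deep Neural Networks

**Lemma 4.** *Use symmetric initialization. If $Dg$ has constant rank near $\theta$, then $(\theta,\theta)$ is a clean zero. On such points the noiseless slow flow preserves the diagonal and reads $\dot\theta=-\frac12\nabla\varphi(\theta)$, where $\varphi(\theta)=\Phi(\theta,\theta)$.*

*Proof.* Let $\pi$ be $g$ followed by the orthogonal projection onto $\operatorname{range}Dg(\theta)$. As in Proposition 1, $\pi$ is locally a submersion and $g$ is locally a function of $\pi$. Near $(\theta,\theta)$, the zero set of $h$ therefore equals the zero set $Z$ of the submersion $\pi(\theta^+)-\pi(\theta^-)$. Along $Z$,
$$TZ\subset\ker Dh\subset\ker D\big(\pi(\theta^+)-\pi(\theta^-)\big)=TZ.$$
So the zero is clean.

Exchanging $\theta^+$ and $\theta^-$ is an isometry that sends $h$ to $-h$. It preserves $\mathcal M$ and $\Phi$. Hence $\operatorname{grad}\Phi(\theta,\theta)=\frac12(\nabla\varphi,\nabla\varphi)$. ∎

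*Proof of Corollary 2.* Since the inputs are bounded, $g$ is analytic as a map into $L^\infty(P)$. Let $\ell=\max_\theta\operatorname{rank}Dg(\theta)$.

(a) The sum of the Gram determinants of all $\ell$-tuples of first partial derivatives of $g$ is a nonzero analytic function. So $Dg$ has rank $\ell$ on an open set of full measure. Apply Lemma 4. The zero is not isolated because $h$ vanishes on the diagonal.

(b) We use a scaling argument in the spirit of Kunin et al. (2021). For $(a,w)\in\mathcal M_\eta$, the curve $(ta,w)$ lies in $\mathcal M$ for $t$ near one and has tangent $e=(a,0)$. Along it the features are $(\nabla_ah,t\nabla_wh)$. Their span is constant, so $\partial_e\Phi=0$. Moreover, $\partial_eH=\Pi_wH+H\Pi_w$, where $\Pi_w$ projects onto the hidden coordinates.

By Lemma 1(a), $\Theta\succeq0$. Therefore
$$H\Theta+\Theta H=\eta E_P[\bar\rho^2jj^T]+\eta\mathcal T\Theta\succeq\eta E_P[\bar\rho^2jj^T].$$
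It follows that
$$\frac d{ds}|a|^2=2B_\eta\cdot e=-\langle\Pi_w,H\Theta+\Theta H\rangle\le-\eta E_P[\bar\rho^2|\nabla_wh|^2].$$
Under the stated conditions the right side is negative at $\omega_0$, so $B_\eta(\omega_0)\ne0$. The same calculation applies to the operator $\mathcal T$ of Corollary 1.

(c) Where the rank is $\ell$, let $\mathsf P(\theta)$ be the orthogonal projection onto $\operatorname{range}Dg(\theta)$. Differentiating $\mathsf P\,\partial_{e'}g=\partial_{e'}g$ gives
$$(\partial_e\mathsf P)\,\partial_{e'}g=(I-\mathsf P)\,\partial_e\partial_{e'}g.$$
So $D\mathsf P(\theta)=0$ exactly when the first and second derivatives of $g$ together span a space of dimension $\ell$. By Gram determinants again, this happens either on a null set or everywhere.

In the second case $\mathsf P$ equals a constant $\mathsf P_0$ on a ball. Linearity of the output layer gives $g(\theta)\in\operatorname{range}Dg(\theta)$. Hence $(I-\mathsf P_0)g=0$ on the ball, and everywhere by analyticity. This contradicts the hypothesis.

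Thus, for almost every $\theta_0$, some $\partial_e\mathsf P(\theta_0)$ is nonzero. Then $\partial_e\varphi=-\frac12E_P[y\,(\partial_e\mathsf P)y]$ is a nonzero quadratic form in $y$. Outside its zero set, $B_0(\omega_0)\ne0$ and $\Phi(\xi_s^0)<\Phi(\omega_0)$ for small $s>0$. Finally, $\mathcal E_\eta(\xi_s^\eta)\to\Phi(\xi_s^0)$ as $\eta\to0$.

(d) For nonzero $e\in N$, the function $j\cdot e$ is analytic in $x$, is not identically zero, and vanishes at $x=0$. A product of two such functions has the same properties, so it is not constant on any set of positive Lebesgue measure. This proves Assumption 2 for $t=0$. For $t\ne0$, the variance is at least
$$t^2E_P[\operatorname{Var}(y\mid x)(j\cdot e)^2]>0.$$

For each $x\ne0$, the analytic function $\theta\mapsto\nabla_wg(\theta)(x)$ is not identically zero. By Fubini's theorem, for almost every $\theta_0$ we have $\nabla_wh(\omega_0)\ne0$ almost surely. In particular $N\neq\{0\}$. The label noise gives $\Phi(\omega_0)>0$. If $\kappa>2$, then Lemma 3 and part (b) give $B_\eta(\omega_0)\neq0$, as Theorem 2(b) requires. ∎

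## Appendix C. Applicability Proofs for Quadratic Models

Let $L(M)=\frac12E_P(\langle X,M\rangle-y)^2$. For every $\alpha$, the matrices $M(\omega)$ form the set $\mathcal S$ of symmetric matrices with at most $m$ positive and at most $m$ negative eigenvalues. The next lemma adapts to $\mathcal S$ the link between second-order stationary points and projected gradient descent found by Ha et al. (2020).

**Lemma 5.** *Assume (17). Suppose $F(W,U)=L(WU^T+UW^T)$ has zero gradient and positive semidefinite Hessian at $(W,U)\in(\mathbb R^{d\times m})^2$. Then $M=WU^T+UW^T$ satisfies*
$$L(M)\le L(M')+\delta|M'-M|^2\qquad\text{for all }M'\in\mathcal S.$$

*Proof.* Write $Z=[W,U]$ and $J=\begin{pmatrix}0&I_m\\I_m&0\end{pmatrix}$, so that $M=ZJZ^T\in\mathcal S$. Let $G=\nabla L(M)$. Stationarity gives $GZ=0$.

Suppose $Ge=-\lambda e$ with $|e|=1$ and $\lambda>0$. Then $Z^Te=0$. For $v\in\mathbb R^{2m}$, replacing $Z$ by $Z+te(Jv)^T$ changes $M$ by
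$$t\big(Zve^T+e(Zv)^T\big)+t^2(v^TJv)ee^T.$$
The second-order condition and (17) give $(1+\delta)|Zv|^2\ge\lambda v^TJv$. With $\beta=\lambda/(1+\delta)$, this says $J-Z^TZ/\beta\preceq0$.

Count the positive eigenvalues $n_+$ of $\begin{pmatrix}\beta I_d&Z\\Z^T&J\end{pmatrix}$ using each of its two Schur complements. The result is
$$d=m+n_+(\beta I_d-M).$$
Hence $M$ has $m$ eigenvalues that are at least $\beta$. In the same way, if $G$ has an eigenvalue $\lambda>0$, then $M$ has $m$ eigenvalues that are at most $-\lambda/(1+\delta)$.

The matrices $M$ and $G$ have orthogonal ranges. So $M$ is obtained from $\tilde M=M-G/(1+\delta)$ by keeping its $m$ largest positive and $m$ most negative eigenvalues, or all eigenvalues of a given sign if there are fewer than $m$. By the Hoffman–Wielandt inequality, $M$ is a nearest point of $\mathcal S$ to $\tilde M$.

For $\Delta=M'-M$, this means $\langle G,\Delta\rangle+\frac{1+\delta}2|\Delta|^2\ge0$. Therefore
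$$L(M')\ge L(M)+\langle G,\Delta\rangle+\tfrac{1-\delta}2|\Delta|^2\ge L(M)-\delta|\Delta|^2.\qquad∎$$

*Proof of Corollary 3.* By (17), $Dg$ has rank $md-m(m-1)/2$ at every $\theta$ of full column rank. Lemma 4 applies on this open set, with the analytic function
$$\varphi(\theta)=\min_UF(\theta,U).$$
Since $\varphi(\theta A)=\varphi(\theta)$ for every invertible $A$, we have $\theta^T\nabla\varphi=0$. The slow flow therefore conserves $\theta^T\theta$. It exists for all positive and negative times, and each trajectory stays in a compact set of full-rank matrices.

We use two published facts. A precompact gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984). For a diffeomorphism, the set of points whose orbits converge to a fixed point having an eigenvalue of modulus greater than one is null (Lee et al., 2019).

Apply the second fact to the time-one map of the flow. For almost every $\theta_0$, the limit $\theta_*$ satisfies $\nabla\varphi(\theta_*)=0$ and $\nabla^2\varphi(\theta_*)\succeq0$. Let $U_*$ minimize $F(\theta_*,\cdot)$. Since $F-\varphi$ is nonnegative and vanishes at $(\theta_*,U_*)$, Lemma 5 applies there. Let $M$ be the corresponding matrix.

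(a) For $\delta=0$, Lemma 5 gives $\Phi(\xi_s^0)\to\min_{\mathcal S}L$. Choose $S$ large and then $\eta_0$ small, and apply (7).

(b) Lemma 5 with $M'=M_*$ gives
$$\tfrac{1-\delta}2|M-M_*|^2\le L(M)\le\delta|M-M_*|^2.$$
Since $\delta<1/3$, we get $M=M_*$. Thus $\zeta_*=(\theta_*,\theta_*)$ is a clean zero with $\Phi(\zeta_*)=0$.

It remains to prove (13). Now let $M=M(\omega)$, $\Delta=M-M_*$ and $G=\nabla L(M)$. Then $|G|\le C|\Delta|$ and $\|\rho\|_4\asymp|\Delta|$. Since $\nabla_{\theta^\pm}R=\pm2\alpha G\theta^\pm$ and $\theta^\pm$ are bounded near $\zeta_*$, we have
$$|GM|\le C|\nabla_\omega R|.$$

For small $\Delta$, the matrix $M$ has rank $2m$ and its nonzero eigenvalues are bounded away from zero. Let $\Pi$ be the projection onto $\ker M$. Then $|G(I-\Pi)|\le C|GM|$. Also $\Pi M_*=-\Pi\Delta$, so with $M_*^\dagger$ the pseudoinverse,
$$\Pi\Delta\Pi=-\Pi M_*M_*^\dagger M_*\Pi=-\Pi\Delta M_*^\dagger\Delta\Pi=O(|\Delta|^2).$$
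Consequently,
$$(1-\delta)|\Delta|^2\le\langle G,\Delta\rangle=\langle G-\Pi G\Pi,\Delta\rangle+\langle G,\Pi\Delta\Pi\rangle\le C|\nabla_\omega R|\,|\Delta|+C|\Delta|^3.$$
This proves (13) for small $\mu$. Theorem 3 and (17) give the exponential convergence of $M(\omega_t)$ to $M_*$. ∎

## Appendix D. Applicability Proof for Discrete SGD

*Proof of Corollary 1.* Put $\rho_0=j\cdot u-y$. Let $\mathcal LF$ and $\mathcal DF$ now denote $\eta^{-1}$ times the conditional mean and variance of the one-step increment of $F$. Define
$$\mathcal G_\zeta\chi=\eta^{-1}E_P[\chi(u-\eta\rho_0j)-\chi(u)].$$
Direct expansion gives $\mathcal G_\zeta(\ell\cdot z)=-H\ell\cdot z$ and (3), with the modified $\mathcal T$. So Lemma 1 is unchanged.

A step has size $O(\varepsilon)$. Take $r_0$ small enough that one step from $\mathcal U$ stays in a fixed larger tubular neighborhood. Split the step as $v_0+v_1$, where $v_0=-(\eta/\alpha)\rho j\in N_\zeta$ and
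$$v_1=-\frac\eta\alpha\rho\,(\nabla h(\omega)-j)=-\frac{\eta}{\alpha^{2}}\rho_0\nabla^2h(\zeta)u+O(\varepsilon^3)=O(\varepsilon^2).$$
Since $\Gamma(\omega+v_0)=\zeta$, the increments of $\zeta$ and $u$ are
$$\Pi_Tv_1+O(\varepsilon^3)\qquad\text{and}\qquad-\eta\rho_0j+O(\varepsilon\langle u\rangle).$$
This gives (4). It also gives (5) for the functions $V$ and $\chi$ used in Steps 1 and 2 of Theorem 1, because their derivative bounds hold for all $u\in\mathbb R^p$.

For the function $U$ of Step 1, the ratio $U(u-\eta\rho_0j)/U(u)$ is bounded. On a bounded interval of $[0,\infty)$ we have $t^{k/2}\le t+C(k-2)$ for $k\in(2,3]$. Hence
$$\mathcal G_\zeta U^{k/2}\le U^{k/2-1}\big(\mathcal G_\zeta U+C(k-2)U\big),$$
and $\mathcal LV\le C-cV$ follows as before. Decrease $c$ so that $c\eta<1$. Iteration and optional stopping then give (8) and (9).

Step 2 now applies with the Doob decomposition of $Y$ in place of Itô's formula. This proves (6). ∎
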